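# Alternating I-divergence minimization for factor analysis can take a tower of exponentials of steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating minimization algorithm of Finesso and Spreij fits a factor analysis model $HH^\top+D$ to a covariance matrix by decreasing an I-divergence. We show that its worst case running time, in exact arithmetic, is not elementary. For every $m\ge3$ we construct a covariance matrix of size $n=4m-1$ with condition number below 700, and a starting point with $n-2$ factors and $D_0\ge 2^{-O(n^2)}I$. From this point the divergence tends to zero, but it exceeds $0.29$ for a number of steps that is a tower of $m$ twos. For any prescribed accuracy there is also a starting point from which the algorithm is this slow, while the EM algorithm reaches that accuracy in a number of steps independent of $m$. Finally we give examples where $D_t$ tends to a singular limit at the rate $(\log\cdots\log t)^{-1/2}$, with any prescribed number of logarithms.

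## 1. Introduction

A factor analysis (FA) model describes $n$ observed variables as
$$Y=HX+\epsilon,$$
where $X$ is a standard normal vector of dimension $k<n$ and $\epsilon$ is independent normal noise with diagonal covariance $D$. Fitting the model to a covariance matrix $\widehat\Sigma$ by maximum likelihood amounts to minimizing the I-divergence between $\widehat\Sigma$ and $HH^\top+D$.

Finesso and Spreij (2008, 2016) derived an alternating minimization algorithm for this problem, which they later named AML. It can also be read as a parameter expansion, in the sense of Liu, Rubin and Wu (1998), of the EM algorithm of Rubin and Thayer (1982). They computed the decrease of the divergence at each step and described the limit points, including those with singular $D$. They also gave heuristic and numerical reasons to expect AML to outperform EM.

Here we ask whether these results can be strengthened to bounds on the number of iterations. Three examples show how little is possible in the worst case.

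1. AML can converge to an exact fit of a well conditioned matrix, and yet stay at divergence above $0.29$ for a tower of exponentials of steps. The height of the tower is linear in $n$ (Theorem 2.3).
2. This can happen from a starting point at which EM needs only a bounded number of steps to reach a prescribed accuracy (Theorem 6.1).
3. The divergence can converge at rate $1/t$ while $D_t$ converges at the rate of an iterated logarithm (Theorem 7.1).

The examples use $n-2$ factors, exact arithmetic, and specially structured starting points near the boundary. They say nothing about typical data.

It is well known that EM slows down when an entry of $D$ tends to zero, the so-called Heywood case; see Zhao, Yu and Jiang (2008). A numerical study in *Behaviormetrika* 41 (2014) found the reciprocal of such an entry to grow linearly with the iteration number. For Gaussian mixtures, polynomially slow convergence of EM is proved by Dwivedi et al. (2020), and exponential escape times for the linearized dynamics are given in arXiv:2612.34252. We know of no earlier superpolynomial lower bound for AML.

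Two ideas behind our construction have precedents. Chains in which each link delays the next give the exponential bound of Du et al. (2017) for gradient descent, and the bound of Li et al. (2021) for policy gradient, which is doubly exponential in the horizon. Iterated logarithms occur in the gradient dynamics studied by Soudry et al. (2018) and Haiden et al. (2017). In FA the objective and the step are fixed, and only the data and the starting point can be chosen. We obtain a chain of delays from a near cancellation between two tridiagonal blocks of $\widehat\Sigma^{-1}$. A near collision of two eigenvalues then ends the delay.

Section 2 states the problem and the main result, and Section 3 gives the construction. Section 4 describes one step of the algorithm, and Section 5 proves the lower bound. Sections 6 and 7 treat the comparison with EM and singular limits. The proofs of the technical lemmas are in the Appendix.

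## 2. Problem statement

For positive definite matrices of size $n$, the I-divergence is
$$\mathcal I(\widehat\Sigma\|\Sigma)=\tfrac12\log\frac{|\Sigma|}{|\widehat\Sigma|}-\frac n2+\tfrac12\operatorname{tr}(\Sigma^{-1}\widehat\Sigma).$$
We write $\Delta(M)$ for the diagonal part of $M$, and $\|M\|$ for its spectral norm.

**Algorithm 2.1 (AML).** Given $H_t\in\mathbb R^{n\times k}$ and a diagonal $D_t>0$, put $\Sigma_t=H_tH_t^\top+D_t$ and
$$R_t=I-H_t^\top\Sigma_t^{-1}H_t+H_t^\top\Sigma_t^{-1}\widehat\Sigma\Sigma_t^{-1}H_t .$$
The update is
$$H_{t+1}=\widehat\Sigma\Sigma_t^{-1}H_tR_t^{-1/2},\qquad D_{t+1}=\Delta(\widehat\Sigma-H_{t+1}H_{t+1}^\top).$$

Let $f_t=\mathcal I(\widehat\Sigma\|\Sigma_t)$. Proposition 5.4(e) of Finesso and Spreij (2008) gives
$$f_t-f_{t+1}\ \ge\ \mathcal I\left(\begin{pmatrix}\Sigma_{t+1}&\widehat\Sigma\Sigma_t^{-1}H_t\\ H_t^\top\Sigma_t^{-1}\widehat\Sigma&R_t\end{pmatrix}\Big\|\begin{pmatrix}\Sigma_t&H_t\\H_t^\top&I\end{pmatrix}\right).\tag{2.1}$$
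Thus $f_t$ decreases to a limit $f_\infty$. This limit need not be the global minimum, so we ask only how long the algorithm takes to approach its own limiting value.

**Problem 2.2.** Bound the first $t$ with $f_t\le f_\infty+1/4$ in terms of $n$, $f_0$, $\|\widehat\Sigma\|$, $\|\widehat\Sigma^{-1}\|$ and $\|D_0^{-1}\|$.

Define $\operatorname{tow}(0)=1$ and $\operatorname{tow}(i+1)=2^{\operatorname{tow}(i)}$, and put
$$f_*=\tfrac12\log\tfrac95=0.293\ldots$$

**Theorem 2.3.** *There is an absolute constant $C$ with the following property. Let $m\ge3$, $n=4m-1$ and $k=n-2$. There exist $\widehat\Sigma$ with eigenvalues in $[1/200,10/3]$ and a diagonal $D_0\ge2^{-Cn^2}I$ such that AML, started with loadings $H_0$ that are optimal for $D_0$, has $f_0<0.3$ and*
$$f_t>f_*\quad\text{for all }t\le\operatorname{tow}(m),\qquad\qquad\lim_{t\to\infty}f_t=0.\tag{2.2}$$

Hence no bound built from a fixed number of exponentials solves Problem 2.2. The proof is given in Section 5.

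## 3. The model

Let $J_r$ be the tridiagonal matrix with indices $0,\dots,r$, diagonal entries $1$ and adjacent entries $1/4$. Put
$$J^+=J_{m-1}+\operatorname{diag}(0,1,\dots,1),\qquad J^-=J_m,\qquad\mu_+=3,\qquad\mu_-=\tfrac35,$$
and
$$K=\mu_+J^+\ \oplus\ \mu_-J^-\ \oplus\ 200\,I_{2m-2}.\tag{3.1}$$
This matrix has size $4m-1$, and its eigenvalues lie in $[3/10,200]$.

The *blocks* of $K$ are the two *chains*, labelled $\sigma=\pm$, and $2m-2$ *singletons*. The index $0$ of a chain is its *head*, with unit vector $e_\sigma$. For a matrix $M$, we write $M^\sigma$ for its restriction to a chain. We write $\check M$ for $M$ with the rows and columns of the heads deleted.

We also partition the indices into *groups*.

- Group $0$ consists of the two heads.
- For $1\le j<m$, group $j$ consists of index $j$ of each chain and two singletons.
- Group $m$ consists of the last index of the chain $-$.

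Let $U$ be the orthogonal matrix acting on each group as a normalized Hadamard matrix, of order $2$, $4$ or $1$. The covariance of Theorem 2.3 is $UK^{-1}U^\top$.

A group meets each block at most once. So if $M$ is block diagonal, the diagonal of $UMU^\top$ is constant on group $j$. Its value there is the average $\langle M\rangle_j$ of the diagonal entries of $M$ in that group. Moreover, diagonal matrices that are constant on groups commute with $U$.

From now on we conjugate all matrices by $U$. Then $\widehat\Sigma=K^{-1}$, and on block diagonal matrices $\Delta$ acts by averaging the diagonal over groups.

Let $\varphi(\lambda)=\frac12(\log\lambda+\lambda^{-1}-1)$. The constants were chosen so that
$$\mu_\pm^{-1}-1=\mp\tfrac23,\qquad f_*=\varphi(\mu_-)+\varphi(\mu_+)=\min_{\lambda>0}\big(\varphi(\lambda)+\varphi(5\lambda)\big).\tag{3.2}$$
The next proposition shows that, below the level $f_*$, every stationary point with our block structure is an exact fit. It allows $D$ to be singular.

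**Proposition 3.1.** *Let $HH^\top$ be block diagonal, let $D\ge0$ be diagonal and equal to $x_j$ on group $j$, and let $\Sigma=HH^\top+D>0$. Suppose that*
$$\widehat\Sigma\Sigma^{-1}H=H,\qquad\langle\widehat\Sigma-\Sigma\rangle_j=0\quad(0\le j\le m).\tag{3.3}$$
*If $\mathcal I(\widehat\Sigma\|\Sigma)<f_*$, then $\Sigma=\widehat\Sigma$.*

*Proof.* Put $M=K^{1/2}DK^{1/2}$ and $N=K^{1/2}HH^\top K^{1/2}$. The first equation gives $(M+N)N=N$, so $M$ and $N$ commute. Choose a common orthonormal eigenbasis in each block.

If $Mv=\lambda v$ for a basis vector $v$, then either $Nv=0$, or $\lambda<1$ and $Nv=(1-\lambda)v$. In the first case call $\lambda$ *unfitted*. Every eigenvalue $\lambda\ge1$ is unfitted. With $y=K^{-1/2}v$ we have $DKy=\lambda y$, and
$$\mathcal I(\widehat\Sigma\|\Sigma)=\sum_{\rm unfitted}\varphi(\lambda),\qquad\widehat\Sigma-\Sigma=\sum_{\rm unfitted}(1-\lambda)yy^\top .$$
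Since $\varphi(1/5)$ and $\varphi(5)$ exceed $f_*$, all unfitted eigenvalues lie in $(1/5,5)$. Note that on each block $M$ has the same eigenvalues as $A=D^{1/2}KD^{1/2}$.

Let $\beta$ be the largest eigenvalue of $A^-$ with index $m$ deleted. Since $J^+\ge J_{m-1}$, the largest eigenvalue of $A^+$ is at least $5\beta$. An unfitted eigenvalue $\lambda\le\beta$ in the chain $-$ would therefore make the divergence at least $\varphi(\lambda)+\varphi(5\lambda)\ge f_*$.

By interlacing, the chain $-$ thus has at most one unfitted eigenvalue. Its vector has $y_m\ne0$, because $\lambda>\beta$. Equation (3.3) for group $m$ gives $\lambda=1$. So $\widehat\Sigma-\Sigma$ vanishes on the chain $-$.

The singletons have eigenvalues $200x_j$, whence $x_j<1/40$ for $1\le j<m$. As $\|K^+\|\le15/2$, we get $\|\check A^+\|<1/5$. So the chain $+$ also has at most one unfitted eigenvalue, and its vector has $y_0\ne0$. Equation (3.3) for group $0$ shows that $\widehat\Sigma-\Sigma$ vanishes on this chain too.

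Finally, the residuals at the two singletons of a group sum to zero and cannot have opposite signs. Hence both vanish. ∎

## 4. Normalized version of the algorithm

A *state* is a pair $(H,D)$ with the following properties. The matrix $HH^\top$ is block diagonal, has rank $n-2$, and is singular on each chain. The matrix $D$ is diagonal and equals $x_j>0$ on group $j$. Primes denote quantities after one step of AML.

### 4.1 The update equations

Put
$$A=D^{1/2}KD^{1/2},\qquad E=D^{-1/2}(\widehat\Sigma-\Sigma)D^{-1/2},$$
so that $(A^{-1}-E)^{-1}=D^{1/2}\Sigma^{-1}D^{1/2}$.

**Lemma 4.1.** *AML maps states to states. Let*
$$W=\big(I+A-(A^{-1}-E)^{-1}\big)^{-1}-I,\qquad\ell_j=\langle W\rangle_j,\tag{4.1}$$
*and let $\Lambda$ be the diagonal matrix equal to $\ell_j$ on group $j$. Then*
$$x_j'=x_j(1+\ell_j),\qquad E'=(I+\Lambda)^{-1/2}(W-\Lambda)(I+\Lambda)^{-1/2}.\tag{4.2}$$

*Proof.* Let $L=\Sigma^{-1}H$ and $N=(I+H^\top D^{-1}H)^{-1}$. Then $R=N+L^\top\widehat\Sigma L$ and $LN^{-1}L^\top=D^{-1}-\Sigma^{-1}$. The Woodbury identity gives
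$$\widehat\Sigma-H'H'^\top=\widehat\Sigma-\widehat\Sigma LR^{-1}L^\top\widehat\Sigma=(K+D^{-1}-\Sigma^{-1})^{-1}.$$
This matrix is positive definite and block diagonal, and it equals $D^{1/2}(I+W)D^{1/2}$. This proves (4.2). The range of $H'$ is the image of the range of $H$ under the block diagonal matrix $\widehat\Sigma\Sigma^{-1}$, so the rank in each block is preserved. ∎

### 4.2 Admissible states

Fix a sufficiently small absolute constant $\delta>0$. The constants in $O(\cdot)$ are absolute; in particular they do not depend on $m$ or $\delta$. For vectors and matrices, $O(\cdot)$ refers to the Euclidean and spectral norms. Put
$$\varepsilon=x_1,\qquad P_0=1,\qquad P_j=16^{-j}(x_1\cdots x_j)^2\quad(1\le j<m).$$
Let $T^\sigma=\check A^\sigma/\mu_\sigma$, and let $\bar T$ be $T^-$ with index $m$ deleted. Define
$$\eta=\frac{\det(I-T^-)}{\det(I-\bar T)},\qquad V=\frac{x_mP_{m-1}}{24\eta^2}.$$
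A state is *admissible* if $1/2\le x_m\le1$ and
$$x_j\le\delta x_{j+1}\ \ (1\le j<m),\qquad P_{m-1}\ge\varepsilon^{2.005},\qquad\eta\ge\tfrac12\varepsilon^{0.01}.\tag{4.3}$$

The number $\eta$ is a Schur complement, and it controls the gap between the two largest eigenvalues of $A^-$. In an admissible state $0\le1-x_m-\eta=O(\delta)$. Small relative changes of size at most $\kappa$ in the $x_j$ change $\eta$ by $O(\kappa)$. We also have
$$\varepsilon^{0.005}\le\delta^2/n,\qquad P_{m-1}/12\le V\le\varepsilon^{1.98}.\tag{4.4}$$

Let $\lambda_\sigma$ be the largest eigenvalue of $A^\sigma$, and let $u_\sigma$ be its positive unit eigenvector, extended by zeros. Define
$$E^*=\sum_{\sigma=\pm}(\lambda_\sigma^{-1}-1)u_\sigma u_\sigma^\top,\qquad Z=E-E^*,\qquad\xi=x_0(1+\varepsilon/16)-1 .$$
Roughly, $Z$ and $\xi$ measure how far the loadings and $x_0$ are from their optimal values. Let $Q$ be the diagonal matrix equal to $\sqrt{a_j}$ on group $j\ge1$, where
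$$a_j=P_j+V\quad(j<m),\qquad a_m=V.$$
We use four measures of size:
$$s=|\xi|+\|Z\|,\qquad b=|\xi|+\|\check Z\|,\qquad\zeta=\max_\sigma\|Zu_\sigma\|,\qquad\Theta=\|Q^{-1}\check ZQ^{-1}\|.$$
A state is *settled* if $|\xi|\le\varepsilon^{1.9}$, $\zeta\le\varepsilon^{1.8}$ and $\Theta\le2$.

**Lemma 4.2.** *In an admissible state with $|\xi|\le\delta\eta$, the two largest eigenvalues of $A$ are $\lambda_+$ and $\lambda_-$. All the others are at most $\frac35(1-\eta/2)$. Moreover*
$$\lambda_\sigma=\mu_\sigma+O(|\xi|+\varepsilon^{1.99}),\qquad u_\sigma=e_\sigma+O(\sqrt\varepsilon),\qquad s=O(b+\zeta).$$

*Proof.* See Appendix B. ∎

For fixed $D$, the optimal $D^{-1/2}HH^\top D^{-1/2}$ is obtained from $A^{-1}-I$ by keeping the positive parts of its $k$ largest eigenvalues (Jöreskog 1967; Khamaru and Mazumder 2019, Proposition 2). Under the assumptions of Lemma 4.2, the loadings are therefore optimal exactly when $Z=0$.

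**Lemma 4.3.** *Consider an admissible state with $s\le\delta\eta$, and put $\rho=(s/\eta)^2+\varepsilon^{0.49}s+\varepsilon^{2.4}$.*

*(a) We have $\|\Lambda\|=O(b+\rho+\varepsilon^{1.98})$, $\ \xi'=O(\rho+\varepsilon^{1.98})$, and*
$$b'\le b/2+O(\rho+\varepsilon^{1.98}),\qquad\zeta'\le(1-\eta/4)\zeta+O(b+\rho+\varepsilon^{1.98})/\eta .$$

*(b) If $s\le\varepsilon^{1.7}$, then $\Theta'\le1.1+\Theta/10$.*

*Proof.* See Appendix B. ∎

**Proposition 4.4.** *If a state is admissible and settled, then $\|\Lambda\|=O(\varepsilon^{1.9})$ and the next state is settled. Furthermore*
$$-\tfrac25P_j-V\le\log\frac{x_j'}{x_j}\le-\tfrac14P_j+V\quad(1\le j<m),\qquad\tfrac14V\le\log\frac{x_m'}{x_m}\le2V,\tag{4.5}$$
*and the divergence $f$ of the state satisfies*
$$48(f-f_*)=(1+O(\delta))\,\varepsilon^2-(1+O(\delta))\,\frac{x_mP_{m-1}}\eta.\tag{4.6}$$

*Proof.* See Appendix B. ∎

These two formulas explain the construction. By (4.6), the divergence stays above $f_*$ until $\eta$ is small, that is, until $x_m$ is close to $1$. By (4.5), $x_m$ increases at a speed proportional to $(x_1\cdots x_{m-1})^2$. Meanwhile $x_1^{-2}$ grows like $t$, $x_2^{-2}$ like $\log t$, $x_3^{-2}$ like $\log\log t$, and so on.

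## 5. The lower bound

For $0<\theta\le\delta^2$, put
$$x_1^\circ=\theta^{600m^2},\qquad x_j^\circ=\theta^{m-j}\quad(2\le j<m),\qquad x_m^\circ=\tfrac{25}{27}.\tag{5.1}$$

**Lemma 5.1.** *Suppose that $1/2\le x_m\le1$. Suppose also that there are $S_1,\dots,S_{m-1}\ge0$ with $S_{j+1}\le\delta^2S_j$ and*
$$-\tfrac25S_j-1\le\log(x_j/x_j^\circ)\le-\tfrac14S_j+1\qquad(1\le j<m).\tag{5.2}$$
*Then the first two conditions in (4.3) hold.*

*Proof.* Each ratio $x_j/x_{j+1}$ is at most $e^2\theta\le\delta$. Also
$$P_{m-1}/\varepsilon^2\ge(16e^2)^{-m}\theta^{m^2}e^{-\delta^2S_1}\ge\theta^{2m^2}e^{-\delta^2S_1},$$
whereas $\varepsilon^{0.005}\le2\theta^{3m^2}e^{-S_1/800}$. ∎

**Proposition 5.2.** *Start AML in a state with $s\le\delta^2$ and $|\log(x_j/x_j^\circ)|\le0.001$ for $1\le j\le m$. Then (2.2) holds.*

*Proof. Step 1: the state settles.* Suppose that
$$s\le\delta/20,\qquad|\log(x_j/x_j^\circ)|\le0.01\quad(1\le j\le m).\tag{5.3}$$
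Then $\eta\ge1/20$, and the state is admissible by Lemma 5.1 with all $S_j=0$. Lemma 4.3 applies, with $\rho=O(\delta s)+\varepsilon^{2.4}$. For an absolute constant $C_1\ge1$ it gives
$$b'\le\tfrac12b+O(\delta s+\varepsilon^{1.98}),\qquad\zeta'\le\tfrac{79}{80}\zeta+C_1b+O(\delta s+\varepsilon^{1.98}).$$
The quantity $L=\zeta+4C_1b$ is comparable to $s$, and it satisfies $L'\le0.99L+O(\varepsilon^{1.98})$. So, as long as (5.3) has held, both $s$ and $\|\Lambda\|$ at time $t$ are $O(0.99^t\delta^2+\varepsilon^{1.98})$.

Over $O(\log(1/\varepsilon))$ steps these bounds sum to $O(\delta^2)$. By induction, (5.3) persists for that long.

After $O(\log(1/\varepsilon))$ steps we have $s=O(\varepsilon^{1.98})$, and hence $\Theta=O(\varepsilon^{-0.025})$. By Lemma 4.3(b), another $O(\log(1/\varepsilon))$ steps give $\Theta\le2$. So at some time $t_0$ the state is settled and satisfies (5.3). In particular $0.9<x_m(t_0)<0.94$.

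*Step 2: the divergence eventually falls below $f_*$.* Let $t_*\le\infty$ be the first time after $t_0$ at which $\eta<\varepsilon^{0.01}$. Put
$$S_j(t)=\sum_{i=t_0}^{t-1}P_j(i),\qquad 0\le j<m .$$
We claim that at every finite time $t\in[t_0,t_*]$ the state is admissible, settled, and satisfies (5.2).

Suppose this is true up to time $t-1<t_*$. By Proposition 4.4 the state at time $t$ is settled. The last step changed $\eta$ and $\log\varepsilon$ by $O(\varepsilon^{1.9})$, so $\eta\ge\frac12\varepsilon^{0.01}$ still holds, and hence $x_m(t)<1$. By (4.5), $x_m$ has been increasing and
$$\sum_{i=t_0}^{t-1}V(i)\le4\log\frac{x_m(t)}{x_m(t_0)}<\frac12.\tag{5.4}$$
Summing (4.5) now gives (5.2). For $1\le j\le m-2$ we have $S_{j+1}\le\delta^2S_j$, because $P_{j+1}=x_{j+1}^2P_j/16$. Lemma 5.1 completes the induction.

Suppose $t_*=\infty$. By (4.4) and (5.4), $S_{m-1}$ is bounded. If $S_j$ is bounded, then $x_j$ is bounded away from zero by (5.2), and so $S_{j-1}$ is bounded as well. It follows that $S_0(t)=t-t_0$ is bounded, which is absurd.

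Thus $t_*$ is finite. At that time $x_mP_{m-1}/\eta\ge\frac12\varepsilon^{1.995}$, and (4.6) gives $f_{t_*}<f_*$.

*Step 3: this takes a tower of steps.* Let $t_1\le t_*$ be the first time after $t_0$ with $x_m\ge0.98$. On $[t_0,t_1]$ we have $\eta\ge0.01$. Since $m\ge3$, we also have $P_{m-1}\le\delta^2\varepsilon^2$. So (4.6) gives $f_{t_1}>f_*$.

On the same interval $V\le500P_{m-1}$, while $\log x_m$ increases by more than $0.04$. By (4.5), $S_{m-1}(t_1)\ge4\cdot10^{-5}$.

For $1\le j<m$, (5.2) gives $x_j\le\delta e^{-S_j/4}$. Since $e^{P/2}-1\le P$ on $[0,1]$,
$$P_{j-1}(t)=\frac{16P_j(t)}{x_j(t)^2}\ge\frac{16}{\delta^2}\Big(e^{S_j(t+1)/2}-e^{S_j(t)/2}\Big).$$
Sum over $t_0\le t<t_1$ and put $y_j=S_j(t_1)/2$. We obtain
$$y_{j-1}\ge8\delta^{-2}(e^{y_j}-1).$$
For small $\delta$, the right side is at least $4e^{y_j}$ whenever $y_j\ge2\cdot10^{-5}$. Hence $y_{m-2}\ge4=\operatorname{tow}(2)$, and by induction $y_0\ge\operatorname{tow}(m)$. Since $t_1\ge2y_0$ and $f_t$ decreases, the first part of (2.2) follows.

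*Step 4: the limit is zero.* As $f_t$ is bounded, $\Sigma_t$ stays in a compact set of positive definite matrices, and $H_t$ and $D_t$ are bounded. The right side of (2.1) tends to zero, so the generalized eigenvalues of its two arguments tend to one. The second argument is bounded, so their difference tends to zero. In particular $\widehat\Sigma\Sigma_t^{-1}H_t-H_t\to0$.

Also $\langle\widehat\Sigma-\Sigma_t\rangle_j=0$ for $t\ge1$. Every limit point therefore satisfies (3.3), and its divergence is $f_\infty<f_*$. Proposition 3.1 gives $f_\infty=0$. ∎

*Proof of Theorem 2.3.* Take $\theta=\delta^2$, $x_j=x_j^\circ$ for $j\ge1$, and $x_0=(1+\varepsilon/16)^{-1}$. The optimal loadings give a state with $s=0$. Now (4.6) gives $f_0<0.3$, and Proposition 5.2 gives (2.2). ∎

**Remark 5.3.** AML commutes with rescaling the variables. Replace $\widehat\Sigma$ by $D_0^{-1/2}\widehat\Sigma D_0^{-1/2}$, which has the same correlations and has variances at most $2^{O(n^2)}$. Then (2.2) holds from the start $D_0=I$, with the optimal loadings along the $k$ leading principal components.

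One may also append independent variables with zero loadings and correct noise variances, on which AML does nothing. So $k/n$ can be made arbitrarily small, with a tower of height $(k+3)/4$.

**Remark 5.4.** Exact minimization over $H$ does not help. Suppose that $H_t$ is always optimal for $D_t$ and that $D_{t+1}=\Delta(\widehat\Sigma-H_tH_t^\top)$. This is the algorithm of Khamaru and Mazumder (2019) without their lower bound on $D$.

AML leaves optimal loadings unchanged, so each step is an AML step followed by a minimization over $H$. Up to time $t_*$ this minimization just resets $Z$ to zero. Steps 2 and 3 therefore apply from the start of Theorem 2.3. Step 4 applies too, provided any later ties between eigenvalues are resolved so that $H_tH_t^\top$ stays block diagonal.

## 6. Comparison with the EM algorithm

In the notation of Algorithm 2.1, the EM algorithm of Rubin and Thayer (1982) is
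$$H_{t+1}=\widehat\Sigma\Sigma_t^{-1}H_tR_t^{-1},\qquad D_{t+1}=\Delta(\widehat\Sigma-H_{t+1}R_tH_{t+1}^\top).$$
Finesso and Spreij showed that it arises from AML by constraining one of the two partial minimizations. Removing that constraint can nevertheless cost a tower of steps.

**Theorem 6.1.** *For every $\gamma>0$ there are $t_\gamma$ and $c_\gamma>0$ with the following property. For every $m\ge3$, the problem of Theorem 2.3 has a starting point, with $H_0$ of full column rank and $D_0\ge(c_\gamma/m)^{600m^2}I$, from which*

- *EM has divergence below $\gamma$ at all times $t\ge t_\gamma$;*
- *AML satisfies (2.2).*

*Proof.* Partition the matrices so that the first part consists of the head $+$, the head $-$ and index $m$, in this order. Put
$$\widetilde\Sigma=K_{11}^{-1}=\operatorname{diag}(\tfrac13,\tfrac53,\tfrac53),\qquad G=\begin{pmatrix}I&\widehat\Sigma_{12}\widehat\Sigma_{22}^{-1}\\0&I\end{pmatrix},\qquad H=G\begin{pmatrix}h&0\\0&\widehat\Sigma_{22}^{1/2}\end{pmatrix},$$
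where $h\in\mathbb R^3$. Then $\widehat\Sigma=G(\widetilde\Sigma\oplus\widehat\Sigma_{22})G^\top$ and $\widehat\Sigma-HH^\top=(\widetilde\Sigma-hh^\top)\oplus0$. We start at the state
$$h=\big(0,\tau,\sqrt{5/72}\big)^\top,\qquad x_0=1,\qquad x_m=\tfrac{25}{72},\qquad x_j=x_j^\circ\quad(1\le j<m).$$
Here $\tau>0$ is a small absolute constant, and $\theta=c_\gamma/m$.

*AML.* The matrix $I+A-D^{1/2}\Sigma^{-1}D^{1/2}$ equals
$$\operatorname{diag}(3,\tfrac35,\tfrac38)\oplus I+O(\tau+\sqrt\theta).$$
By Lemma 4.1, one step gives $x_0'=1$ and $x_j'=x_j^\circ$ for $1\le j\le m$, up to relative errors $O(\tau+\sqrt\theta)$. It also gives
$$E'=\operatorname{diag}(-\tfrac23,\tfrac23,0)\oplus0+O(\tau+\sqrt\theta).$$
By Lemma 4.2, $s'=O(\tau+\sqrt\theta)$. So Proposition 5.2 applies from time $1$ on.

*EM with $\theta=0$.* Now $D$ vanishes on the second part. Substitution shows that EM preserves this property and the form of $H$. It acts on $(h,x_0,x_m)$ as EM for the one-factor problem with covariance $\widetilde\Sigma$, and the two divergences agree. This is the analogue for EM of the reduction in Section 7 of Finesso and Spreij (2008). The reduced problem does not depend on $m$. We show that its divergence tends to zero for small $\tau>0$.

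First take $\tau=0$. Then $x_0$ remains $1$, and only $g=\frac35h_3^2$ and $d=\frac35x_m$ change. With $v=g+d$ and $R=1-g/v+g/v^2$, the updates are
$$g'=\frac g{(vR)^2}=\frac{1-d'}R,\qquad\frac1{d'}=\frac1d+1-\frac1v .$$
If $v\le1$, then $R\ge1$ and $vR=d+g/v\le1$. Hence $g'\ge g$, $d'\ge d$ and $v'\le1$.

From $(g_0,d_0)=(\frac1{24},\frac5{24})$ we get $(g_1,d_1)=(\frac8{27},\frac59)$ and $d_2=\frac{115}{187}>\frac35$. So the iterates converge, and $v\to1$. Their limit $\omega_*$ is a fixed point with divergence $f_*$, at which $h_3\ne0$ and $x_m>x_0=1$.

Now take $\tau>0$, and suppose that $f_t\ge f_*$ for all $t$. We use the standard trapping argument for analytic functions (Absil, Mahony and Andrews 2005). An EM step $\omega\mapsto\omega'$ minimizes a smooth majorant of $f$ that touches $f$ at $\omega$. At $\omega_*$ the Hessian of this majorant is the complete-data information matrix, which is positive definite. Hence, near $\omega_*$,
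$$f(\omega)-f(\omega')\ge c\|\omega'-\omega\|^2,\qquad\|\nabla f(\omega)\|\le C\|\omega'-\omega\|.$$
Since $f$ is analytic, the Łojasiewicz inequality $|f-f_*|^\alpha\le C\|\nabla f\|$ holds near $\omega_*$ for some $\alpha\in(0,1)$. Together these give
$$\|\omega_{t+1}-\omega_t\|\le C'\big((f_t-f_*)^{1-\alpha}-(f_{t+1}-f_*)^{1-\alpha}\big).$$
Thus an orbit that comes close enough to $\omega_*$ stays in any prescribed neighbourhood of it. By continuity, our orbit does come that close when $\tau$ is small.

However, $h'$ is a multiple of $\widetilde\Sigma D_{11}^{-1}h$. Each step therefore multiplies the nonzero ratio $h_2/h_3$ by $x_m/x_0$, which exceeds $1.01$ near $\omega_*$. This is a contradiction, so $f_t<f_*$ eventually.

Every limit point has $x_0\ge1/6$, because $h_1=0$ throughout. It also has $x_m>0$. Indeed, if $x_m=0$, the model makes the two variables of group $0$ conditionally independent given the third. Their true conditional correlation is $\pm2/3$, so the divergence would be at least $-\frac12\log(1-\frac49)=f_*$.

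A limit point is thus interior. By continuity and strict descent it is a fixed point, and so it is stationary. The corresponding pair $(H,D)$ satisfies (3.3), and Proposition 3.1 gives $f_t\to0$. Choose $t_\gamma$ with $f_{t_\gamma}<\gamma/2$.

*EM with $\theta>0$.* The EM map consists of sums, products, inversions and $\Delta$. Along the first $t_\gamma$ steps of the orbit with $\theta=0$, all matrices involved, including $\Sigma^{-1}$ and $R^{-1}$, have norms bounded independently of $m$. A change of norm at most $\theta$ in $D_0$ therefore changes $\Sigma_{t_\gamma}$ by at most $C_\gamma\theta$, and $f_{t_\gamma}$ by at most $C_\gamma'n\theta$. The latter is below $\gamma/2$ if $c_\gamma$ is small. Since EM decreases the divergence, the proof is complete. ∎

## 7. Singular $D$

Index $m$ is what ends the delay. Without it, the algorithm converges to a point with singular $D$, and the nested time scales appear in the rate of convergence. Write $\log^{(r)}$ for the $r$-fold iterated logarithm, with $\log^{(0)}t=t$. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants, depending on $r$, for large $t$.

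**Theorem 7.1.** *Let $r\ge1$, $n=4r+6$ and $k=n-2$. There are a covariance $\widehat\Sigma$ with eigenvalues in $[1/200,10/3]$ and a starting point with $D_0>0$ such that the AML iterates $(H_tH_t^\top,D_t)$ converge, and*
$$f_t-f_\infty\asymp\frac1t,\qquad\|D_t-D_\infty\|\asymp\big(\log^{(r)}t\big)^{-1/2}.$$

*Proof.* Take $m=r+2$ and delete index $m$ from (3.1). Put $V=0$ and $\eta=1/2$, and replace the conditions involving $x_m$ by $x_{m-1}\le\delta$. Now $T^-=\bar T=O(\delta)$. The proofs in the Appendix apply with every term involving index $m$ omitted. So Proposition 4.4 holds without the bound on $x_m'$ and without the last term of (4.6).

Start as in Theorem 2.3. By the induction in Step 2, the state is admissible and settled at all times, and
$$\tfrac14P_j\le\log(x_j/x_j')\le\tfrac25P_j .$$
Hence $x_j'^{-2}-x_j^{-2}\asymp P_j/x_j^2=P_{j-1}/16$. Summation gives
$$x_j(t)^{-2}\asymp1+S_{j-1}(t),\qquad S_j(t)\asymp\log\frac{x_j(0)}{x_j(t)} .$$
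Since $S_0(t)=t$, induction yields $x_j(t)\asymp(\log^{(j-1)}t)^{-1/2}$ for $1\le j\le r+1$. Also $x_0=1+O(x_1)$. This proves the assertion on $D_t$.

Finally, $Z\to0$ and $E^*$ converges by Lemma 4.2. So $\Sigma_t$ converges, and with it $H_tH_t^\top$. By (4.6), $f_t-f_*\asymp x_1^2\asymp1/t$. ∎

## Appendix A. Tridiagonal matrices

For an admissible state, let $e_1$ be the unit vector of index $1$ in a chain. Put
$$w^\sigma(\nu)=\tfrac14\sqrt\varepsilon\,(\nu I-T^\sigma)^{-1}e_1,\qquad z_j^\sigma=\sqrt{x_j}\,w_j^\sigma(1),$$
and
$$F_j=\frac{(z_j^-)^2-(z_j^+)^2}{6x_j}\quad(1\le j<m),\qquad F_m=\frac{2(z_m^-)^2}{3x_m}.$$

**Lemma A.1.** *We have $T^+=O(\delta)$ and $0<T^-\le(1-\eta/2)I$. Moreover*
$$F_j=-\big(\tfrac13+O(\delta)\big)P_j+\big(\tfrac\eta2+O(\delta)\big)V\quad(j<m),\qquad F_m=(1+O(\delta))V,\tag{A.1}$$
$$4(z_1^+-z_1^-)=(1+O(\delta))\,\varepsilon^2-(1+O(\delta))\,x_mP_{m-1}/\eta.\tag{A.2}$$

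*Proof.* The tridiagonal matrices $T^+$ and $\bar T$ have entries $O(\delta)$. Block elimination gives $I-T^-=L\big((I-\bar T)\oplus\eta\big)L^\top$ with $L=I+O(\sqrt\delta)$. This proves the first assertions.

Write $\approx$ for equality up to a factor $1+O(\delta)$, and put $p_j=\sqrt{P_j}$. The vector $z^\sigma$ solves
$$\big(\operatorname{diag}(x_j^{-1})-\check J^\sigma\big)z^\sigma=e_1/4.$$
Let $\bar z$ solve the system for $\sigma=-$ with index $m$ deleted, and let $\Gamma$ be the inverse of the matrix of that smaller system. Elimination from the last index gives
$$z_j^+=4^{-j}r_1\cdots r_j,\qquad\bar z_j=4^{-j}\bar r_1\cdots\bar r_j,$$
where $r_m=\bar r_m=0$ and
$$\frac1{r_j}=\frac1{x_j}-2-\frac{r_{j+1}}{16},\qquad\frac1{\bar r_j}=\frac1{x_j}-1-\frac{\bar r_{j+1}}{16}.$$
Both $r_j$ and $\bar r_j$ equal $x_j(1+O(x_j))$, and
$$r_j/\bar r_j-1=r_j\big(1+(r_{j+1}-\bar r_{j+1})/16\big)\approx x_j.$$
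Since $x_1+\dots+x_j\approx x_j\le\delta$, we obtain
$$\bar z_j\approx p_j,\qquad z_j^+-\bar z_j\approx x_jp_j.\tag{A.3}$$

The same elimination shows that the leading minor of order $i$ of $\Gamma^{-1}$ is $\approx(x_1\cdots x_i)^{-1}$. By Cramer's rule, $\Gamma_{j,m-1}\approx x_jp_{m-1}/p_j\le x_j$. Now restore index $m$. Using $\eta=1-x_m-x_m\Gamma_{m-1,m-1}/16$, we find
$$z_m^-=\frac{x_m\bar z_{m-1}}{4\eta},\qquad z_j^--\bar z_j=\tfrac14\Gamma_{j,m-1}z_m^-\approx\frac{3\eta Vx_j}{2p_j}.\tag{A.4}$$
Hence $F_m\approx V$ and $(z_j^--\bar z_j)^2/x_j=O(\delta V)$. Expanding both squares in $F_j$ around $\bar z_j$ gives (A.1). The case $j=1$ of (A.3) and (A.4) gives (A.2). ∎

## Appendix B. Proof of the technical results

**Proof of Lemma 4.2.** *The two leading eigenvectors.* Fix a chain and omit $\sigma$. For $|\nu-1|\le\eta/4$ we have $\|(\nu I-T)^{-1}\|\le4/\eta$. Also $T_{11}=O(\varepsilon)$ and $Te_1=O(\sqrt\varepsilon)$. We use the identities
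$$(\nu I-T)^{-1}=\nu^{-1}I+\nu^{-1}(\nu I-T)^{-1}T=\nu^{-1}I+\nu^{-2}T+\nu^{-2}T(\nu I-T)^{-1}T.$$
They give
$$w_1(\nu)=\frac{\sqrt\varepsilon}{4\nu}+O(\varepsilon^{1.49}),\qquad\|w(\nu)\|^2=\frac\varepsilon{16\nu^2}+O(\varepsilon^{1.98}).$$
The resolvent identity gives $w(\nu)-w(1)=O(\varepsilon^{0.48}|\nu-1|)$.

The vector $(1,\sqrt{x_0}\,w(\nu))$ is an eigenvector of $A^\sigma/\mu_\sigma$ with eigenvalue $\nu$ exactly when
$$\nu=x_0\big(1+\tfrac14\sqrt\varepsilon\,w_1(\nu)\big).\tag{B.1}$$
The right side is $1+\xi+O(\varepsilon|\nu-1|+\varepsilon^{1.99})$. Comparing the two sides at $\nu=1\pm\eta/4$, we find a root
$$\nu_\sigma=1+\xi+O(\varepsilon|\xi|+\varepsilon^{1.99}).$$
It exceeds $\|T\|$. By interlacing, $\lambda_\sigma=\mu_\sigma\nu_\sigma$, and the other eigenvalues of the chain are at most $\mu_\sigma\|T^\sigma\|$. The eigenvalues of the singletons are $O(\delta)$.

This proves the assertions on the eigenvalues and on $u_\sigma$. Since $Ze_\sigma=Zu_\sigma+O(\sqrt\varepsilon\|Z\|)$, we also get $s=O(b+\zeta)$. ∎

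We record three consequences of this proof. The head entry of $u_\sigma$ has square $1-\varepsilon/16+O(\varepsilon|\xi|+\varepsilon^{1.98})$. As $\mu_+^{-1}+\mu_-^{-1}=2$, it follows that
$$\langle E^*\rangle_0=-\xi+O(\xi^2+\varepsilon|\xi|+\varepsilon^{1.98}).\tag{B.2}$$
For $j\ge1$, the diagonal entry of $E^*$ at index $j$ of chain $\sigma$ is
$$(\mu_\sigma^{-1}-1)(1-\varepsilon/8)\,w_j^\sigma(1)^2+O(\varepsilon^{0.98}|\xi|+\varepsilon^{2.9}).$$
The factor $1-\varepsilon/8$ is the same for both chains, and $F_j=O(\varepsilon^{1.98})$. Therefore
$$\langle E^*\rangle_j=F_j+O(\varepsilon^{0.98}|\xi|+\varepsilon^{2.9}).\tag{B.3}$$
Finally, (B.1) gives
$$\nu_+-\nu_-=\tfrac14x_0(z_1^+-z_1^-)+O(\varepsilon^{0.98}|\xi|+\varepsilon^{2.9}).\tag{B.4}$$

**Proof of Lemma 4.3.** *The rank constraint.* On chain $\sigma$, the matrix
$$D^{-1/2}HH^\top D^{-1/2}=(A^{-1}-I-E^*)-Z$$
is singular. The term in parentheses annihilates $u_\sigma$ and is at least $\frac23I$ on its orthogonal complement in the chain. The Schur complement in the direction $u_\sigma$ must vanish, so
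$$u_\sigma^\top Zu_\sigma=O(s^2).\tag{B.5}$$

*Linearization.* At $E=E^*$, the matrix $(A^{-1}-E)^{-1}$ fixes $u_\pm$ and agrees with $A$ on their orthogonal complement. So it has norm one, and (4.1) gives $W=E^*$ there. Expanding the two inverses in (4.1) in Neumann series yields
$$W=E^*+BZB+O(s^2),\qquad B=A+\sum_\sigma(\lambda_\sigma^{-1}-\lambda_\sigma)u_\sigma u_\sigma^\top .$$
Up to $O(\sqrt\varepsilon)$, the matrix $B$ is the direct sum of $\check A$ and the numbers $\lambda_\sigma^{-1}$ at the heads. Put $Y=\check A\check Z\check A$. Then $BZB$ with the heads deleted is $Y+O(\sqrt\varepsilon s)$. By (B.5), its diagonal entries at the heads are $O(s^2+\sqrt\varepsilon s)$. With (B.2) and (B.3), we obtain
$$\ell_0=-\xi+O(\rho+\varepsilon^{1.98}),\qquad\ell_j=F_j+\langle Y\rangle_j+O(\rho)\quad(j\ge1).\tag{B.6}$$
From $W=E^*+O(s)$ we also have $\|\Lambda\|=O(s+\varepsilon^{1.98})$. The bounds on $\Lambda$ and $\xi'$ in (a) follow, since
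$$1+\xi'=(1+\xi)(1+\ell_0)\big(1+O(\varepsilon|\ell_1|)\big).$$

*The new deviation.* By (4.2),
$$Z'=BZB-\Lambda-\tfrac12(\Lambda E^*+E^*\Lambda)-\big((E^*)'-E^*\big)+O(\rho).\tag{B.7}$$
We have $A'-A=O(\|\Lambda\|)$, and the gap below $\lambda_\sigma$ in its chain is at least a constant times $\eta$. Standard eigenvector perturbation bounds give
$$\lambda_\sigma'-\lambda_\sigma=O(\|\Lambda\|),\qquad u_\sigma'-u_\sigma=O(\|\Lambda\|/\eta).$$
Applying (B.7) to $u_\sigma'$, we find
$$Z'u_\sigma'=\lambda_\sigma^{-1}BZu_\sigma+O(\|\Lambda\|/\eta+\rho).$$
On the orthogonal complement of $u_\sigma$ in its chain, $\lambda_\sigma^{-1}B$ has norm at most $1-\eta/4$. Together with (B.5), this proves the bound on $\zeta'$.

Now delete the heads in (B.7). What remains of $u_\sigma$ is $O(\sqrt\varepsilon)$. So the third and fourth terms contribute
$$O\big(\sqrt\varepsilon\|\Lambda\|/\eta+\|\Lambda\|^2/\eta^2\big)=O(\rho).$$
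Let $F$ and $\langle Y\rangle$ be the diagonal matrices equal to $F_j$ and $\langle Y\rangle_j$ on group $j\ge1$. Then
$$\check Z'=-F+\big(Y-\langle Y\rangle\big)+O(\rho).\tag{B.8}$$

*Contraction.* We claim that both $\check A$ and $Q^{-1}\check AQ$ are of the form
$$\tfrac35x_m\,e_me_m^\top+O(\sqrt\delta).\tag{B.9}$$
Both are tridiagonal, so it suffices to check their entries. For $\check A$ the claim is clear. The weights $a_j$ decrease, so conjugation by $Q$ enlarges only the entries $(j+1,j)$. These become $O\big(\sqrt{x_jx_{j+1}a_j/a_{j+1}}\big)$.

If $j+1<m$, then $a_j/a_{j+1}\le16/x_{j+1}^2$, and the entry is $O(\sqrt{x_j/x_{j+1}})=O(\sqrt\delta)$. If $j+1=m$, then $a_j/a_{j+1}\le13$ by (4.4), and the entry is again $O(\sqrt\delta)$. This proves the claim.

Group $m$ has a single element, so the entry $(m,m)$ of $Y$ cancels in $Y-\langle Y\rangle$. By (B.9),
$$\|Y-\langle Y\rangle\|=O(\sqrt\delta\,\|\check Z\|),\qquad\|Q^{-1}(Y-\langle Y\rangle)Q^{-1}\|=O(\sqrt\delta\,\Theta).$$
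The first estimate and (B.8) give the bound on $b'$, completing (a).

For (b), let $s\le\varepsilon^{1.7}$. Then $\rho=O(\varepsilon^{2.19})$, while $a_j\ge\varepsilon^{2.005}/12$. By (A.1), $|F_j|\le(1+O(\delta))a_j$. So (B.8) gives
$$\|Q^{-1}\check Z'Q^{-1}\|\le1+O(\sqrt\delta)(1+\Theta).$$
Finally $a_j'/a_j=1+O(m\|\Lambda\|/\eta)=1+O(\delta)$, and (b) follows. ∎

**Proof of Proposition 4.4.** *Invariance.* In an admissible settled state, $b=O(\varepsilon^{1.9})$ and $s=O(\varepsilon^{1.8})$. So Lemma 4.3 applies, with $\rho=O(\varepsilon^{2.29})$. It gives $\|\Lambda\|=O(\varepsilon^{1.9})$, $\xi'=O(\varepsilon^{1.98})$, $\Theta'\le2$ and
$$\zeta'\le\varepsilon^{1.8}-\tfrac18\varepsilon^{1.81}+O(\varepsilon^{1.89}).$$
As $\varepsilon'=\varepsilon(1+O(\varepsilon^{1.9}))$, the next state is settled.

*The increments.* By (B.6), (B.9) and $\Theta\le2$,
$$\ell_j-F_j=O(\sqrt\delta\,a_j)\quad(1\le j<m),\qquad|\ell_m-F_m|\le\big(\tfrac{18}{25}+O(\sqrt\delta)\big)V.$$
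Also $\log(1+\ell_j)=\ell_j+O(\varepsilon^{3.8})$. Now (A.1) gives (4.5).

*The divergence.* Fix $D$ and regard $f$ as a function of $E$. Its gradient is
$$\tfrac12(A^{-1}-E)^{-1}E\,(A^{-1}-E)^{-1}.$$
On the segment from $E^*$ to $E^*+Z$, this equals $\frac12E^*+O(s)$. By (B.5), $\operatorname{tr}(E^*Z)=O(s^2)$. Using $\mu_\pm\varphi'(\mu_\pm)=\pm\frac13$, we conclude that
$$f=\varphi(\lambda_+)+\varphi(\lambda_-)+O(ns^2)=f_*+\tfrac13(\nu_+-\nu_-)+O(\varepsilon^{3.5}).$$
Equations (B.4) and (A.2) now give (4.6). ∎
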